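\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\At}{\mathbb{A}}
\newcommand{\HS}{\mathbb{H}}
\newcommand{\Dom}{\mathbb{D}}
\newcommand{\Fw}{\mathrm{Fw}}
\newcommand{\Bw}{\mathrm{Bw}}
\newcommand{\Round}{\mathrm{Round}}
\newcommand{\ff}{\mathfrak{f}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\bpar}[1]{\par\medskip\noindent\textbf{#1} }

\title{A Closed-Form Model for Unbounded Forward-Backward Analysis of Horn Clauses in Template Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Alternating forward and backward analyses of Horn clauses certifies safety with a model that gains one layer in every round, and the alternation need not terminate. We ask whether the model has to depend on the number of rounds. We show that it does not in template domains (intervals, octagons, or any finite set of template terms) over the reals, the integers, or a finite ordered set. In polynomial time, we write down one first-order formula with five quantifier blocks that always defines a model. This model is safe whenever the alternation succeeds after a finite or transfinite number of rounds. More precisely, it is safe exactly when the alternation succeeds on every finite fragment of the ground system. The construction extends to iterated query-answer transformation. For linear real arithmetic with linear templates, it yields quantifier-free models with singly exponentially many constraints, and exponentially many can be necessary. In that setting, deciding whether some number of rounds succeeds is $\Pi_3^p$-complete. The restriction to templates matters: with convex polyhedra, an alternation can converge to the empty set although no safe model is definable in linear real arithmetic.
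\end{abstract}

\section{Introduction}

Constrained Horn clauses (CHCs) are a common input language for verification tools \cite{bgmr}. One of their attractions is that a positive answer comes with a certificate: a model of the clauses that excludes the goal. If such a \emph{safe} model is written in a decidable background theory, it can be checked without knowing how it was found.

An abstract interpreter can gain precision by alternating forward and backward analyses, confining each run to the result of the previous one. The technique is due to Patrick and Radhia Cousot \cite{cc92,cc99}. A.~Bakhirkin and D.~Monniaux \cite{bm} developed a version of it for CHCs and showed how to recover a certificate. If $d_1,b_1,d_2,b_2,\dots$ are the results of the successive runs, and $\gamma$ maps an abstract element to the set that it denotes, then
\begin{equation}\label{eq:layers}
\gamma(d_k)\cup\bigcup_{i<k}\bigl(\gamma(d_i)\setminus\gamma(b_i)\bigr)
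\end{equation}
is a model for every $k$, and it is safe when $d_k$ is empty. They also point out that the sequence may descend forever, and their analyser cuts it off after a few rounds.

The model \eqref{eq:layers} has one layer per round, and the number of rounds can be as large as a constant in the program. If the sequence becomes empty only in the limit, then \eqref{eq:layers} turns into an infinite union, and there is no apparent reason for any safe model to be definable in the background theory. \emph{Does the alternation always have a certificate that is independent of the number of rounds?}

We show that it does in template domains over the reals, the integers, or a finite ordered set. From the clauses, the goal and the templates, we construct in polynomial time a single first-order formula, without running any analysis. It always defines a model, and the model is safe whenever a finite or transfinite alternation succeeds. We also determine exactly when it is safe, which includes cases where the alternation makes no progress at all. This is our main result (Proposition~\ref{pr:main}). The idea is to stop counting rounds and to measure the progress of the analysis by elements of the abstract domain itself, ordered lexicographically. The same construction works for iterated query-answer transformation (Section~\ref{sec:qa}).

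We then consider linear real arithmetic. With linear templates, deciding whether some number of rounds succeeds is $\Pi_3^p$-complete, and the number of constraints in a quantifier-free certificate has a singly exponential bound that does not depend on the constants in the system (Section~\ref{sec:complexity}). With convex polyhedra, the domain implemented in \cite{bm}, the answer to our question is negative. The number of constraints can be forced to grow linearly with the number of rounds, and in the limit there may be no definable safe model (Section~\ref{sec:polyhedra}).

\section{Background}

We fix a background structure whose universe $V$ is $\mathbb{R}$, $\mathbb{Z}$, or a finite set with at least two elements. It has a linear order $\le$ (the usual one on $\mathbb{R}$ and $\mathbb{Z}$) and may have any other interpreted symbols.

\bpar{CHCs.}
A \emph{system} $\HS$ is a finite set of clauses $P'\leftarrow\varphi,P_1,\dots,P_n$. Here, $\varphi$ is a quantifier-free formula, and $P',P_1,\dots,P_n$ are uninterpreted predicates applied to terms. An \emph{atom} is a predicate applied to values from $V$, and $\At$ is the set of atoms. An assignment that satisfies $\varphi$ turns a clause into a \emph{ground instance} $a'\leftarrow a_1,\dots,a_n$, called a \emph{fact} if $n=0$. We usually write a ground instance as the pair $(A,a')$ with $A=\{a_1,\dots,a_n\}$, and we denote the set of these pairs by $T$.

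\bpar{Models.}
A set $M\subseteq\At$ is a \emph{model} if $(A,a')\in T$ and $A\subseteq M$ imply $a'\in M$. The \emph{goal} is a set $G\subseteq\At$ given by one quantifier-free formula per predicate. It may, for example, consist of a single nullary atom $\ff$. A model is \emph{safe} if it is disjoint from $G$. A set of atoms is \emph{definable} if it is given by one first-order formula per predicate.

\subsection{Template Domains}

We are given \emph{templates} $t_1,\dots,t_m$ \cite{ssm}. Each is a term in the arguments of one predicate, and every predicate has at least one template (a constant will do). Intervals use the templates $\pm u$ for every argument $u$, and octagons add $\pm u\pm v$.

A \emph{bound} is a downward-closed subset of $V$, so both strict and non-strict inequalities are allowed. Bounds are linearly ordered by inclusion. The abstract domain $\Dom$ consists of the tuples $x=(x_1,\dots,x_m)$ of bounds. We call a pair $(j,v)$ with $1\le j\le m$ and $v\in V$ a \emph{threshold}, and we identify $x$ with the set of thresholds $\{(j,v)\mid v\in x_j\}$. Then $\Dom$ is a complete lattice under union and intersection, with least element $\bot=\emptyset$ and greatest element $\top$. For a threshold $e=(j,v)$, let $\dn e=\{(j,v')\mid v'\le v\}$.

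For an atom $a$, let $\tau(a)$ be the set of thresholds $(j,t_j(a))$, where $t_j$ ranges over the templates of the predicate of $a$. An element $x$ denotes the set
\[
\gamma(x)=\{a\in\At\mid\tau(a)\subseteq x\}.
\]
Since $\tau(a)$ is finite and non-empty, $\gamma$ preserves intersections and directed unions, and $\gamma(\bot)=\emptyset$. An element is \emph{compact} if it is a finite union of sets $\dn e$. A compact element that is contained in a directed union is contained in one of its members. An operator is \emph{continuous} if it is monotone and preserves unions of non-empty directed families.

Every bound is $\emptyset$, $V$, $\{v\mid v\le k\}$ or, over the reals, $\{v\mid v<k\}$. Hence, a bound can be coded by a fixed number of variables: one for $k$, and a few whose comparisons select the case. Membership, inclusion and compactness are quantifier-free conditions on the codes. In this sense, first-order formulas can quantify over $\Dom$.

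\subsection{Alternation of Forward and Backward Analyses}

For $x,d,b\in\Dom$, we define two conditions.
\begin{itemize}
\item $\Fw(x,d)$: for all $(A,a')\in T$, if $A\subseteq\gamma(d)$ and $a'\in\gamma(x)$, then $a'\in\gamma(d)$.
\item $\Bw(d,b)$: $G\cap\gamma(d)\subseteq\gamma(b)$, and for all $(A,a')\in T$, if $A\subseteq\gamma(d)$ and $a'\in\gamma(b)$, then $A\subseteq\gamma(b)$.
\end{itemize}
The second condition uses the restricted pre-condition of \cite{bm}. An \emph{iteration sequence} is a sequence $b_0,d_1,b_1,d_2,\dots$ such that $b_0=\top$, and $\Fw(b_{i-1},d_i)$ and $\Bw(d_i,b_i)$ hold for all $i\ge1$. This is the formulation of \cite[Sect.~3.2]{bm}. It covers the sequences of \cite[Sect.~3.1]{bm} for all sound abstract transformers, with or without widening.

\begin{lemma}\label{lm:ops}
For every $x$, there is a least $y$ with $\Fw(x,y)$, denoted $F(x)$, and a least $y$ with $\Bw(x,y)$, denoted $B(x)$. Both are contained in $x$, and both are continuous as functions of the triple $(x,T,G)$.
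\end{lemma}
The proof is routine and is given in Appendix~\ref{apx}. We write $\Phi(x)=B(F(x))$ for the best possible round, and $\Round(x,d,b)$ for $\Fw(x,d)\land\Bw(d,b)$. By monotonicity, $(F(x),\Phi(x))$ is the least pair $(d,b)$ with $\Round(x,d,b)$. Therefore, every iteration sequence satisfies $d_k\supseteq F(\Phi^{k-1}(\top))$ and $b_k\supseteq\Phi^k(\top)$.

\bpar{Three Notions of Success.}
A \emph{fragment} is a pair of finite sets $T_0\subseteq T$ and $G_0\subseteq G$. We say that the alternation succeeds
\begin{itemize}
\item \emph{finitely}, if some iteration sequence has $\gamma(d_k)=\emptyset$ for some $k$, or equivalently, if $\Phi^k(\top)=\bot$ for some $k$;
\item \emph{in the limit}, if iterating $\Phi$ from $\top$, with intersections at limit ordinals, reaches $\bot$, or equivalently, if $\bot$ is the only fixed point of $\Phi$;
\item \emph{locally}, if it succeeds finitely whenever $(T,G)$ is replaced by a fragment.
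\end{itemize}

\begin{lemma}\label{lm:local}
The alternation succeeds locally iff $\bot$ is the only compact fixed point of $\Phi$.
\end{lemma}
This is also proved in Appendix~\ref{apx}. Thus, each notion of success implies the next one. The following example shows that neither implication can be reversed.

\bpar{Example 1 -- Counting Down.}
A program copies an integer $u$ into $v$, decrements $v$ some number of times, and asserts $v\le u$. Its clauses are
\[
p(u,v)\leftarrow\psi(u)\land v=u,\qquad\qquad p(u,v-1)\leftarrow p(u,v),
\]
where $\psi$ is a pre-condition, and the goal is $v>u$. We take the templates $u$ and $v$, and write $\langle i,j\rangle$ for the element $u\le i\land v\le j$. If $k=\min(i,j)$ is finite and satisfies $\psi$, then $F\langle i,j\rangle=\langle k,k\rangle$ and $\Phi\langle i,j\rangle=\langle k-1,k\rangle$.

If $\psi$ is $0\le u\le n$, the alternation succeeds finitely, after $n+2$ forward runs. If $\psi$ is $u\le n$, then $\Phi^k(\top)=\langle n-k,n-k+1\rangle$ for $k\ge1$, and it succeeds in the limit but not finitely. If $\psi$ is \emph{true}, then $\Phi(\top)=\top$ and it makes no progress. Still, no compact element other than $\bot$ is a fixed point, so it succeeds locally.

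\section{A Model That Does Not Count Rounds}

In \eqref{eq:layers}, an atom belongs to the model if it is discarded by a backward run, and does not belong to it if it is discarded by a forward run. To tell which happens, we need to know \emph{when} the atom is discarded, and the round number is not available in the background theory. In this section, we find a definable replacement for it.

\subsection{Ranking the Atoms}\label{sec:rank}

Let us ask what survives if the analysis is forbidden to discard the thresholds in a given element $x$. We say that a compact element $c$ is \emph{supported by} $x$ if
\[
c\subseteq x\cup\Phi(c).
\]
We collect these elements and apply one more round:
\[
N(x)=\bigcup\{c\mid c\text{ is supported by }x\},\quad D(x)=F(N(x)),\quad R(x)=\Phi(N(x)).
\]
By Lemma~\ref{lm:ops}, $R(x)\subseteq D(x)\subseteq N(x)$. The important property is item (c) below: protecting a threshold does not help it to survive the last round.

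\begin{lemma}\label{lm:support}
\begin{enumerate}
\item[(a)] The elements supported by $x$ form a directed family, and $x\subseteq N(x)$.
\item[(b)] The operators $N$ and $R$ are continuous.
\item[(c)] For every threshold $e$, if $e\in R(x\cup\dn e)$ then $e\in R(x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The element $\bot$ is supported, and since $\Phi$ is monotone, so is the union of two supported elements. For $e\in x$, the element $\dn e$ is supported.

(b) Clearly, $N$ is monotone. Let $c$ be supported by the union of a directed family $X$. Then $c$ is contained in the directed union of the elements $x\cup\Phi(c)$ for $x\in X$. As $c$ is compact, it is supported by some $x\in X$. Hence, $N$ is continuous, and so is $R=\Phi\circ N$.

(c) By (a) and the continuity of $\Phi$, some $c$ supported by $x\cup\dn e$ has $e\in\Phi(c)$. Then $\dn e\subseteq\Phi(c)$, and therefore $c\subseteq x\cup\dn e\cup\Phi(c)=x\cup\Phi(c)$. Thus, $c$ is supported by $x$, and $e\in\Phi(c)\subseteq R(x)$.\qed
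\end{proof}

We write $x\prec x'$ if $x_j\subsetneq x'_j$ at the first index $j$ where $x$ and $x'$ differ. This is a linear order on $\Dom$ that extends strict inclusion. An atom is \emph{ranked} if it does not belong to $\gamma(R(\bot))$. The other atoms belong to $\gamma(R(x))$ for every $x$.

\begin{lemma}\label{lm:rank}
For every ranked atom $a$, there is a $\prec$-greatest element $r$ such that $a\notin\gamma(R(r))$. This element satisfies $a\in\gamma(N(r))$.
\end{lemma}
\begin{proof}
Let $Z=\{x\mid a\notin\gamma(R(x))\}$. This set contains $\bot$. By Lemma~\ref{lm:support}(b), it is downward closed under inclusion and closed under unions of non-empty chains. For $j=1,\dots,m$ in turn, let $r_j$ be the union of the bounds $s$ such that
\[
(r_1,\dots,r_{j-1},s,\emptyset,\dots,\emptyset)\in Z.
\]
By induction, $s=\emptyset$ qualifies. The qualifying bounds form a chain, so $s=r_j$ qualifies too. Hence, $r=(r_1,\dots,r_m)\in Z$. If $x\succ r$ and the first difference is at $j$, then $s=x_j$ does not qualify, and $x\notin Z$ because $Z$ is downward closed.

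Now let $e\in\tau(a)$. If $e\in r$, then $e\in N(r)$ by Lemma~\ref{lm:support}(a). Otherwise, $r\cup\dn e\succ r$, so $a\in\gamma(R(r\cup\dn e))$ and in particular $e\in R(r\cup\dn e)$. By Lemma~\ref{lm:support}(c), $e\in R(r)\subseteq N(r)$.\qed
\end{proof}

We call $r$ the \emph{rank} of $a$. The lemma says that the round which leads from $N(r)$ to $R(r)$ discards the atoms of rank $r$, while it keeps all atoms of smaller rank. The elements of $\Dom$, read in decreasing lexicographic order, thus play the role of the rounds $1,2,\dots$ in \eqref{eq:layers}. The difference is that each of them is defined without reference to its predecessors.

\subsection{The Closed-Form Model}

We put $Y(x)=\gamma(D(x))$ and define the set $M^*\subseteq\At$ by
\begin{equation}\label{eq:model}
a\in M^*\iff\forall x.\ \bigl(a\in Y(x)\ \lor\ \exists x'\succ x.\ a\notin\gamma(R(x'))\bigr).
\end{equation}

\begin{proposition}\label{pr:main}
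Let $V$ be $\mathbb{R}$, $\mathbb{Z}$, or finite. For every system, goal, and finite set of templates, the following hold.
\begin{enumerate}
\item[(i)] $M^*$ is a model of $\HS$.
\item[(ii)] $M^*$ is safe iff the alternation succeeds locally. In particular, it is safe if the alternation succeeds finitely or in the limit. In every case, $M^*\cap G\subseteq\gamma(d_k)$ for every iteration sequence and every $k$.
\item[(iii)] $M^*$ is defined, for each predicate, by a prenex formula with five quantifier blocks that can be constructed in polynomial time.
\end{enumerate}
\end{proposition}
\begin{proof}
We use three properties of $Y$, which follow directly from $\Fw(N(x),D(x))$, $\Bw(D(x),R(x))$ and $R(x)\subseteq D(x)$.
\begin{enumerate}
\item[(Y1)] $\gamma(R(x))\subseteq Y(x)$.
\item[(Y2)] Let $(A,a')\in T$, $A\cup\{a'\}\subseteq\gamma(N(x))$ and $A\subseteq Y(x)$. Then $a'\in Y(x)$. If moreover $a'\in\gamma(R(x))$, then $A\subseteq\gamma(R(x))$.
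\item[(Y3)] $G\cap\gamma(N(x))\cap Y(x)\subseteq\gamma(R(x))$.
\end{enumerate}

First, let us restate \eqref{eq:model}. By (Y1), every unranked atom is in $M^*$. Let $a$ have rank $r$. For $x\prec r$, the second disjunct holds with $x'=r$. For $x\succ r$, the first disjunct holds by (Y1). For $x=r$, the second disjunct fails. Hence,
\begin{equation}\label{eq:byrank}
\text{an atom of rank $r$ is in $M^*$ iff it is in $Y(r)$.}
\end{equation}

(i) Let $(A,a')\in T$ with $A\subseteq M^*$. If $a'$ is unranked, we are done. Otherwise, let $r$ be the greatest rank of an atom in the finite set $A\cup\{a'\}$. By Lemma~\ref{lm:rank}, the atoms of this set that have rank $r$ lie in $\gamma(N(r))\setminus\gamma(R(r))$, and all the others lie in $\gamma(R(r))$. So $A\cup\{a'\}\subseteq\gamma(N(r))$, and by \eqref{eq:byrank} and (Y1), $A\subseteq Y(r)$. By (Y2), $a'\in Y(r)$. If $a'$ were in $\gamma(R(r))$, then (Y2) would give $A\subseteq\gamma(R(r))$, and no atom of $A\cup\{a'\}$ would have rank $r$. Therefore, $a'$ has rank $r$, and $a'\in M^*$ by \eqref{eq:byrank}.

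(ii) A goal atom of rank $r$ in $M^*$ would lie in $\gamma(N(r))\cap Y(r)$ but not in $\gamma(R(r))$, contrary to (Y3). Hence,
\[
M^*\cap G=\gamma(R(\bot))\cap G.
\]
The elements supported by $\bot$ are exactly the compact fixed points of $\Phi$. Each of them is contained in every $\Phi^k(\top)$. So $R(\bot)\subseteq N(\bot)\subseteq\Phi^k(\top)\subseteq d_k$, which gives the last claim of (ii).

If the alternation succeeds locally, then $N(\bot)=\bot$ by Lemma~\ref{lm:local}, and $M^*$ is safe. Otherwise, there is a compact fixed point $c\ne\bot$, and $c=\Phi(c)\subseteq R(\bot)$. The set $\gamma(c)$ meets $G$, since otherwise $\Bw(F(c),\bot)$ would hold and $\Phi(c)$ would be $\bot$. Thus, $M^*$ is not safe.

(iii) The condition $\Round(c,d,b)$ is a universal formula of polynomial size: it quantifies over the variables of the clauses and of the goal. By Lemma~\ref{lm:support}(a) and continuity, $a\in\gamma(D(x))$ iff $a\in\gamma(F(c))$ for some $c$ supported by $x$. Since $(F(c),\Phi(c))$ is the least solution of $\Round(c,\cdot,\cdot)$, this is equivalent to
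\[
\exists c.\ \Bigl(c\text{ is compact}\ \land\ \forall d,b.\ \bigl(\Round(c,d,b)\Rightarrow c\subseteq x\cup b\ \land\ a\in\gamma(d)\bigr)\Bigr).
\]
Replacing $a\in\gamma(d)$ with $a\in\gamma(b)$ gives a formula for $a\in\gamma(R(x))$. Both formulas have the prefix $\exists^*\forall^*\exists^*$, and $\prec$ is quantifier-free. Substituting them into \eqref{eq:model} gives a formula with the prefix $\forall^*\exists^*\forall^*\exists^*\forall^*$.\qed
\end{proof}

When the theory has effective quantifier elimination, we can turn $M^*$ into an ordinary quantifier-free certificate. This applies to linear and polynomial real arithmetic, and to Presburger arithmetic with congruences.

Item (ii) also gives a way to pass from bounded to unbounded data. Suppose that $V=\mathbb{Z}$ and that, for every $n$, the alternation succeeds finitely once all predicate arguments are confined to $[-n,n]$. The number of rounds may depend on $n$ arbitrarily. Every fragment lies within such a confined system, so by monotonicity the alternation succeeds locally. Hence, the unconfined system has a definable safe model.

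\bpar{Example 2 -- Counting Down, Continued.}
Take $\psi=\mathit{true}$ in Example~1, where the alternation is stuck at $\top$. A compact element $\langle i',j'\rangle$ is supported by $x=\langle i,j\rangle$ iff $i'\le i$ and $j'\le\max(j,i')$. Therefore,
\[
N(x)=\langle i,\max(i,j)\rangle,\qquad D(x)=\langle i,i\rangle,\qquad R(x)=\langle i-1,i\rangle.
\]
The atom $p(u,v)$ has rank $\langle\max(u,v-1),\infty\rangle$. By \eqref{eq:byrank}, it is in $M^*$ iff $\max(u,v)\le\max(u,v-1)$, that is, iff $v\le u$. We have obtained the expected relational invariant from upper bounds on individual variables.

\subsection{Iterating the Query-Answer Transformation}\label{sec:qa}

The other way of combining the two directions that is discussed in \cite{bm} is the query-answer transformation, as used by B.~Kafle and J.~P.~Gallagher \cite{kg}. It too can be iterated: we strengthen the clauses with the answers and transform them again. Given $x$, we say that $(q,s)\in\Dom^2$ is a \emph{solution} if $G\cap\gamma(x)\subseteq\gamma(q)$ and, for every ground instance $a'\leftarrow a_1,\dots,a_n$ with $a'\in\gamma(q)$ and with all its atoms in $\gamma(x)$:
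\begin{itemize}
\item for $1\le i\le n$, if $a_1,\dots,a_{i-1}\in\gamma(s)$ then $a_i\in\gamma(q)$;
\item if $a_1,\dots,a_n\in\gamma(s)$ then $a'\in\gamma(s)$.
\end{itemize}
As in Lemma~\ref{lm:ops}, there is a least solution $(Q(x),S(x))$, and it depends continuously on $x$. The best iterated analysis computes $S(\top),S^2(\top),\dots$. Let us redefine $N$ and $R$ with $S$ in place of $\Phi$, and put
\[
Y(x)=\gamma(R(x))\cup\bigl(\At\setminus\gamma(Q(N(x)))\bigr).
\]
Let $M^{\mathrm{qa}}$ be the set that \eqref{eq:model} then defines.

\begin{proposition}\label{pr:qa}
Under the assumptions of Proposition~\ref{pr:main}, $M^{\mathrm{qa}}$ is a model, defined by formulas with five quantifier blocks that can be constructed in polynomial time. It is safe iff $\bot$ is the only compact fixed point of $S$. This is the case whenever the finite or transfinite iteration of $S$ reaches $\bot$, and also whenever $M^*$ is safe.
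\end{proposition}
The proof is in Appendix~\ref{apx}. The last implication is strict.

\bpar{Example 3 -- Calling the Identity.}
Consider the interval domain, the goal $p(1)$, and the clauses
\[
p(0)\leftarrow\mathit{true},\qquad f(u,u)\leftarrow\mathit{true},\qquad p(v)\leftarrow p(u),f(u,v).
\]
The compact element that confines every argument to $[0,1]$ is fixed by $F$ and $B$, so $M^*$ is not safe. For $x=\top$, on the other hand, we get a solution by letting $q$ denote all atoms $p(u)$ and $f(0,v)$, and letting $s$ denote $\{p(0),f(0,0)\}$. As $\gamma(s)$ contains no goal atom, $S^2(\top)=\bot$. This comparison is between the best possible iterated analyses. It does not contradict the experiments of \cite{bm}, which use widening and a single transformation.

\section{Complexity in Linear Real Arithmetic}\label{sec:complexity}

In this section, $V=\mathbb{R}$, and all constraints, terms and templates are linear, with rational coefficients written in binary. We use a theorem of E.~D.~Sontag \cite{sontag}: for fixed $k$, truth of prenex sentences of this theory that have $k$ quantifier blocks and start with $\exists$ is in $\Sigma_k^p$.

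\begin{proposition}\label{pr:complexity}
Given a system, a goal and templates in linear real arithmetic, it is $\Pi_3^p$-complete to decide whether the alternation succeeds finitely. The same holds for success in the limit and for local success. Hardness holds already for three clauses, one unary predicate besides $\ff$, and one non-constant template.
\end{proposition}
\begin{proof}
\emph{Membership.} We express each kind of failure by an $\exists^*\forall^*\exists^*$ sentence of polynomial size. The alternation fails in the limit iff
\[
\exists x\ne\bot.\ \forall d,b.\ \bigl(\Round(x,d,b)\Rightarrow x\subseteq b\bigr).
\]
By Lemma~\ref{lm:local}, it fails locally iff the same holds with $x$ compact.

For finite success, call a set $U=U_1\times\dots\times U_m\subseteq\Dom$ a \emph{corner} if, for some $z\in\Dom$, every $U_j$ is the set of bounds $\{s\mid s\supseteq z_j\}$ or $\{s\mid s\supsetneq z_j\}$. We claim that the alternation does not succeed finitely iff some corner $U$ satisfies
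\begin{equation}\label{eq:corner}
\top\in U\ \land\ \bot\notin U\ \land\ \forall x,d,b.\ \bigl(x\in U\land\Round(x,d,b)\Rightarrow b\in U\bigr).
\end{equation}
If \eqref{eq:corner} holds, then every $\Phi^k(\top)$ is in $U$ and so differs from $\bot$. Conversely, suppose that no $\Phi^k(\top)$ is $\bot$, and let $U=\{x\mid\exists k.\ x\supseteq\Phi^k(\top)\}$. By monotonicity, $U$ satisfies \eqref{eq:corner}. Since the sequence $\Phi^k(\top)$ is descending and $m$ is finite, $U$ is the product of the sets $U_j=\{s\mid\exists k.\ s\supseteq\Phi^k(\top)_j\}$. Let $z=\bigcap_k\Phi^k(\top)$. As bounds are linearly ordered, $U_j=\{s\mid s\supseteq z_j\}$ if the $j$-th component of the sequence stabilises, and $U_j=\{s\mid s\supsetneq z_j\}$ otherwise. This proves the claim. A corner is coded by $z$ and $m$ flags, which we quantify existentially.

\emph{Hardness.} Consider a Boolean sentence $\exists u\,\forall v\,\exists w.\,\theta(u,v,w)$, where $u$ and $v$ are vectors of $\ell$ bits. We read them as numbers in $I=\{0,\dots,L-1\}$, where $L=2^\ell$, and we put $K=L+1$. Representing bits by real variables constrained to $\{0,1\}$, we form the clauses
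\begin{equation}\label{eq:hard}
\begin{aligned}
p(Ku)&\leftarrow u\in I,\\
p(Ku+v+1)&\leftarrow u\in I\land v\in I\land\theta(u,v,w),\ p(Ku+v),\\
\ff&\leftarrow u\in I,\ p(Ku+L).
\end{aligned}
\end{equation}
The goal is $\{\ff\}$. The templates are the argument of $p$ and a constant for $\ff$.

If the sentence is true with witness $u$, we can derive $p(Ku),\dots,p(Ku+L)$ and then $\ff$. There is no safe model, and by Proposition~\ref{pr:main} the alternation does not succeed in any of the three senses.

If the sentence is false, choose for every $u\in I$ some $v_u\in I$ such that $\theta(u,v_u,w)$ fails for all $w$. Let $\delta_u$ and $\beta_u$ be elements with
\[
\gamma(\delta_u)=\{\ff\}\cup\{p(z)\mid z\le Ku+v_u\},\qquad
\gamma(\beta_u)=\{\ff\}\cup\{p(z)\mid z\le Ku-1\}.
\]
The second clause adds $1$ to an integer argument and does not apply to $p(Ku+v_u)$, so it preserves $\gamma(\delta_u)$. All facts are in $\gamma(\delta_{L-1})$, and for $u<L-1$ the facts in $\gamma(\beta_{u+1})$ are in $\gamma(\delta_u)$. This gives $\Fw(\top,\delta_{L-1})$ and $\Fw(\beta_{u+1},\delta_u)$.

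Next, if $p(Ku'+L)\in\gamma(\delta_u)$ then $u'<u$, so this atom is in $\gamma(\beta_u)$. In the second clause, the body has a smaller argument than the head. This gives $\Bw(\delta_u,\beta_u)$. Finally, $\gamma(\beta_0)$ contains no fact, so $\Fw(\beta_0,\bot)$. The sequence $\top,\delta_{L-1},\beta_{L-1},\dots,\delta_0,\beta_0,\bot$ shows that the alternation succeeds finitely, and hence in all three senses.\qed
\end{proof}

The membership argument uses linearity only through Sontag's theorem. It therefore shows that all three problems are decidable whenever the first-order theory of the background structure is, for example in Presburger arithmetic.

\bpar{Quantifier-Free Models.}
Below, the \emph{size} of the input (clauses, goal and templates) counts every numeric constant as one symbol. By Example~1, size in this sense does not in general bound the number of rounds.

\begin{proposition}\label{pr:size}
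In linear real arithmetic, for an input of size $n$, the model $M^*$ has a quantifier-free definition with at most $2^{n^{O(1)}}$ linear constraints. There are inputs of size $O(\ell)$ on which the alternation succeeds finitely, and for which every quantifier-free safe model has at least $2^\ell$ linear constraints.
\end{proposition}
\begin{proof}
The formulas of Proposition~\ref{pr:main}(iii) have $n^{O(1)}$ variables and constraints. The method of J.~Ferrante and C.~Rackoff \cite{fr} replaces $\exists v.\,\varphi$, where $\varphi$ is quantifier-free with $s$ constraints, by a disjunction of $O(s^2)$ formulas with at most $s$ constraints each. Since $\exists$ distributes over disjunction, eliminating a block of $k$ like quantifiers leaves $s^{O(k)}$ constraints. Doing this five times gives the upper bound.

For the lower bound, take \eqref{eq:hard} with $\theta=\mathit{false}$. A safe model contains $p(Ku)$ and omits $p(Ku+L)$ for every $u\in I$. So each of the $2^\ell$ disjoint intervals $[Ku,Ku+L]$ contains the root of one of its non-constant constraints.\qed
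\end{proof}

\section{Convex Polyhedra}\label{sec:polyhedra}

The conditions $\Fw$ and $\Bw$ make sense in any domain, so we can speak of iteration sequences of convex polyhedra. We now show that there, the layers in \eqref{eq:layers} can be unavoidable. For $n\in\mathbb{N}\cup\{\infty\}$, let $\HS_n$ be the following system over the reals:
\[
\begin{aligned}
q(w)&\leftarrow 0\le w\le n, &\qquad p(2u,2v,w)&\leftarrow p(u,v,w),\\
p(1,w,w)&\leftarrow q(w), & p(u,v,w)&\leftarrow p(2u,2v,w).
\end{aligned}
\]
The goal consists of the atoms $p(1,w-1,w)$. For $n=\infty$, we omit the constraint $w\le n$.

\begin{proposition}\label{pr:poly}
The system $\HS_n$ has an iteration sequence in which every element uses at most one linear inequality per predicate, such that $\gamma(d_{n+2})=\emptyset$ if $n$ is finite, and $\bigcap_i\gamma(b_i)=\emptyset$ if $n=\infty$. For finite $n$, every quantifier-free linear definition of a safe model has more than $n/2$ constraints. The system $\HS_\infty$ has no safe model definable in linear real arithmetic.
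\end{proposition}
\begin{proof}
For $i\ge1$, let $d_i$ map $q$ to $w\ge i-1$ and $p$ to $v\ge(i-1)u$. Let $b_i$ map both predicates to $w\ge i$. The facts in $\gamma(b_{i-1})$ satisfy $w\ge i-1$, and the other three clauses preserve $\gamma(d_i)$, so $\Fw(b_{i-1},d_i)$ holds. A goal atom in $\gamma(d_i)$ satisfies $w\ge i$, and no clause changes $w$, so $\Bw(d_i,b_i)$ holds. The sets $\gamma(b_i)$ have an empty intersection. If $n$ is finite, $\gamma(b_{n+1})$ contains no fact, and we can take all elements from $d_{n+2}$ on to be empty.

Let $M$ be a safe model, and let $w$ be an integer with $0\le w\le n$. For every $k\ge0$, the model contains $p(2^k,2^kw,w)$, which is derivable. It omits $p(2^k,2^k(w-1),w)$, from which a goal atom can be derived. Suppose that $M$ is defined on $p$ by sign conditions on finitely many affine forms $\alpha u+\beta v+\lambda w+\mu$. At these two points, such a form takes the values
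\[
2^k(\alpha+\beta w)+\lambda w+\mu\qquad\text{and}\qquad 2^k(\alpha+\beta(w-1))+\lambda w+\mu.
\]
They are equal if $\beta=0$. They have the same sign for all large $k$ if $\beta\ne0$ and $-\alpha/\beta\notin[w-1,w]$. So some form must have $-\alpha/\beta\in[w-1,w]$. For even $w$, these intervals are disjoint, and there are more than $n/2$ of them. For $n=\infty$, no finite set of forms suffices, and by quantifier elimination no formula does.\qed
\end{proof}

All the systems $\HS_n$ with finite $n$ have the same size. Hence, no bound like that of Proposition~\ref{pr:size} holds for polyhedra, or even for single half-spaces whose direction may change between rounds.

\section{Related Work}

Iterated forward and backward analysis is described by Patrick and Radhia Cousot \cite{cc92,cc99}. We follow the formulation for CHCs by A.~Bakhirkin and D.~Monniaux \cite{bm}. The step in which we prove that $M^*$ is a model adapts their argument for \eqref{eq:layers}, with ranks in place of rounds. Recently, E.~Frenkel, K.~L.~McMillan, O.~Padon and S.~Shoham \cite{fmps} studied forward-backward proofs for first-order transition systems. They convert such a proof into an inductive invariant that is a Boolean combination of the formulas used in the proof. Both constructions allow more general assertions than ours, but they need a finite proof as input, and their output grows with it. Proposition~\ref{pr:poly} shows that this growth cannot be removed in general.

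D.~Monniaux \cite{monniaux} showed that least inductive invariants in template domains can be defined by quantified formulas and computed by quantifier elimination. We use this idea to express $F$ and $\Phi$, and deciding success in the limit is a direct extension of it. But the limit of the alternation is in general not a model. What we add is a definable order in which the atoms can be discarded, and hence a definable model.

T.~M.~Gawlitza and D.~Monniaux \cite{gm} proved that it is $\Sigma_2^p$-complete to decide whether a single template invariant proves safety of a program in linear real arithmetic. The counter over $v$ in \eqref{eq:hard} follows their hardness proof. Proposition~\ref{pr:complexity} shows that unbounded alternation raises the complexity by one level of the polynomial hierarchy.

Safe programs without invariants in linear arithmetic are well known (see, e.g., S.~Shoham \cite{shoham}). The point of Section~\ref{sec:polyhedra} is that such a program can be one on which the alternation converges. Finally, our ranking is similar in spirit to the greedy shelling of a convex geometry \cite{ej}, and to the definable linear extensions of partial orders constructed by J.~Ramakrishnan and C.~Steinhorn \cite{rs}. We do not use their results.

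\section{Conclusion and Future Work}

In template domains over the reals, the integers, or a finite ordered set, every safety proof by alternating forward and backward analyses is subsumed by one model, which can be written down before any analysis is run. In linear real arithmetic with linear templates, whether the alternation succeeds is $\Pi_3^p$-complete. With convex polyhedra, a definable safe model need not exist.

Several questions remain. \emph{First}, we have not implemented the construction, and eliminating five blocks of quantifiers is likely to be expensive. It would be useful to compute the ranks directly, for example by policy iteration. \emph{Second}, we do not know the smallest number of quantifier blocks that suffices for a certificate of polynomial size. \emph{Finally}, it would be interesting to characterise the domains between templates and polyhedra in which a converging alternation guarantees a definable safe model.

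\appendix
\section{Proofs}\label{apx}

\begin{proof}[of Lemma~\ref{lm:ops}]
Each of $\Fw(x,y)$ and $\Bw(x,y)$ is a family of implications with a conclusion of the form $a\in\gamma(y)$. Every implication has finitely many premises, and a premise says that a given pair is in $T$, or that a given atom is in $G$, $\gamma(x)$ or $\gamma(y)$. The element $y=x$ is a solution. Since $\gamma$ preserves intersections, the intersection of all solutions is a solution. So a least solution exists and is contained in $x$.

Shrinking $x$, $T$ or $G$ can only falsify premises, which gives monotonicity. Now take a directed family of triples $(x,T,G)$. Their least solutions also form a directed family, and we let $y$ be its union. If the finitely many premises of an implication hold for the unions, they hold for one triple and its least solution, and therefore the conclusion holds. Thus, $y$ is a solution for the union of the triples. By monotonicity, it is the least one.\qed
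\end{proof}

\begin{proof}[of Lemma~\ref{lm:local}]
We write $\Phi_0$ for the operator of a fragment. The fragments form a directed family with union $(T,G)$. By Lemma~\ref{lm:ops}, $\Phi(x)$ is the directed union of the elements $\Phi_0(x)$.

Let $c\ne\bot$ be a compact fixed point of $\Phi$. Then $c\subseteq\Phi_0(c)$ for some fragment. By induction, $c\subseteq\Phi_0^k(\top)$ for all $k$, so the alternation does not succeed finitely on this fragment.

Conversely, fix a fragment, and let $W$ be the finite union of the sets $\tau(a)$ over the atoms that occur in it. Replacing an element $y$ with $\bigcup\{\dn e\mid e\in y\cap W\}$ does not change which of these atoms belong to $\gamma(y)$. Hence, every least solution for this fragment is a union of sets $\dn e$ with $e\in W$. In particular, $\Phi_0$ takes finitely many values, all of them compact. The descending sequence $\Phi_0^k(\top)$ therefore stabilises at a compact $c$, and $c=\Phi_0(c)\subseteq\Phi(c)\subseteq c$. If $\bot$ is the only compact fixed point of $\Phi$, then $c=\bot$.\qed
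\end{proof}

\begin{proof}[of Proposition~\ref{pr:qa}]
The conditions on $(q,s)$ are implications of the same kind as in the proof of Lemma~\ref{lm:ops}, and $(x,x)$ is a solution. So the least solution exists and is continuous in $x$. If $(q,s)$ is a solution, so is $(q,q\cap s)$. Hence, $S(x)\subseteq Q(x)\subseteq x$. Lemmas~\ref{lm:support} and~\ref{lm:rank} use only that $\Phi$ is continuous and that $\Phi(x)\subseteq x$, so they hold for $S$.

Let us check (Y1)--(Y3). We put $q=Q(N(x))$ and $s=S(N(x))=R(x)$, so that an atom is in $Y(x)$ iff it is in $\gamma(s)$ or is not in $\gamma(q)$. Property (Y1) is immediate, and (Y3) follows from $G\cap\gamma(N(x))\subseteq\gamma(q)$. For (Y2), take a ground instance $a'\leftarrow a_1,\dots,a_n$ that satisfies its assumptions. If $a'\notin\gamma(q)$, then $a'\in Y(x)$ and $a'\notin\gamma(s)$, and there is nothing more to prove. If $a'\in\gamma(q)$, then by induction on $i$, the atom $a_i$ is in $\gamma(q)$ and, being in $Y(x)$, is in $\gamma(s)$. It follows that $a'\in\gamma(s)$, which proves (Y2).

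The proof of Proposition~\ref{pr:main} now shows that $M^{\mathrm{qa}}$ is a model and that $M^{\mathrm{qa}}\cap G=\gamma(R(\bot))\cap G$. If $\bot$ is the only compact fixed point of $S$, then $R(\bot)=\bot$ and the model is safe. If $c\ne\bot$ is a compact fixed point, then $c\subseteq R(\bot)$. Also, $\gamma(c)$ meets $G$, since otherwise $(\bot,\bot)$ would be a solution for $c$. So the model is not safe.

Being a solution is a universal condition of polynomial size. As in Proposition~\ref{pr:main}(iii), both $a\in\gamma(Q(N(x)))$ and $a\in\gamma(R(x))$ are expressed by $\exists^*\forall^*\exists^*$ formulas. Substituting them into \eqref{eq:model} again gives the prefix $\forall^*\exists^*\forall^*\exists^*\forall^*$.

Every fixed point of $S$ is contained in all its finite and transfinite iterates from $\top$, so if one of these is $\bot$, the model is safe. Finally, $(x,F(x))$ and $(B(x),B(x))$ are solutions for $x$, and therefore $S(x)\subseteq F(x)\cap B(x)$. Thus, every fixed point of $S$ is fixed by $F$ and $B$, and hence by $\Phi$. If $M^*$ is safe, then by Proposition~\ref{pr:main}(ii) and Lemma~\ref{lm:local}, $S$ has no compact fixed point other than $\bot$.\qed
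\end{proof}

\end{document}
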